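# SUMS OF REINFORCED DRAWS AND NOWHERE DIFFERENTIABLE DENSITIES

Claude

*Autonomous unpublished manuscript*

ABSTRACT. A binary tree of Pólya urns, each starting with one ball of each label, produces numbers $Z_1,Z_2,\dots$ directed by the standard Dubins–Freedman random distribution $\nu$. For $n\ge3$, we find the singularity spectrum of the conditional density of $Z_1+\dots+Z_n$ given $\nu$. Almost surely, its pointwise Hölder exponent is at most $(n\log_2(3/2)-1)/2$ at every point of $(0,n)$. If $n\ge12$, equality holds at every such point. If $3\le n\le11$, equality holds off a set of dimension less than one, and the spectrum is discontinuous. As an application, for $n=3,4,5$ the density is almost surely continuous and differentiable at no point of $(0,n)$.

## 1. INTRODUCTION

Place at each vertex of the infinite binary tree an urn holding one ball marked 0 and one marked 1. Starting at the root, draw a ball, put it back with a duplicate, and move to the child that it names. The labels met on the way down are the binary digits of a number $Z_1$. Further descents through the altered urns give $Z_2,Z_3,\dots$. Mauldin and Williams (1990) proved that these numbers are conditionally independent with a common random law $\nu$, and identified $\nu$ with a random distribution of Dubins and Freedman (1967). In it, each dyadic interval $I$ gives a fraction $U_I$ of its mass to its left half, the $U_I$ being independent and uniform on $[0,1]$. They then studied the first moment of $\nu$, which is the limit of $(Z_1+\dots+Z_n)/n$.

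We ask about the sum before the limit is taken. Its conditional law is the convolution power $\nu^{*n}$. Although $\nu$ is singular, $\nu^{*n}$ turns out to have a continuous density $f_n$ for $n\ge3$. At which points can the roughness of $\nu$ still be seen in $f_n$?

Our first theorem is that it can be seen at every point of $(0,n)$, and that it has two sources. The many ways of writing a point as a sum produce a fluctuation with the same exponent everywhere. For $n\le11$ there are also rougher points, such as sums of points at which $\nu$ is unusually heavy. We compute the Hausdorff dimension of the set of points with each exponent. For $n\ge12$ there are no rougher points. Our second theorem gives the exact number of derivatives of $f_n$.

Here is the closest earlier work. The best Hölder exponent of the distribution function of $\nu$ is the number $\alpha=0.3346\ldots$ defined below; see Kozma and Olevskiĭ (1998) and Chen, Han, Qiu and Wang (2025). Since $2\alpha<1$, $\nu^{*2}$ has no bounded density. Chen *et al.* also showed that $\nu$ has Fourier dimension $2\beta=\log_2(3/2)$. This gives a continuous density for $n\ge4$, Hölder of every order below $n\beta-1$. Körner (2008) and Chen and Seeger (2017) constructed singular measures with optimally smooth convolution powers. Shmerkin and Suomala (2017) proved Hölder continuity for convolution powers of random Cantor measures such as fractal percolation. These results on convolutions concern uniform regularity. We know of no earlier determination of the pointwise exponents of a convolution power of a random cascade.

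Several ideas in the proof are borrowed. The induction in Lemma 2, in which coordinates are frozen or identified, is like that of Shmerkin and Suomala. Its concentration step is the self-bounding method; see Boucheron, Lugosi and Massart (2013). Lemma 4 ends with the argument of Jaffard (1991). Lemma 5 uses Cauchy–Schwarz decoupling as in Costello, Tao and Vu (2006). Lemma 6 is a size-biasing computation of the kind originating with Kahane and Peyrière (1976), and the final construction follows Falconer (1994).

## 2. RESULTS

Fix $n\ge3$. The pointwise Hölder exponent $H(x)$ of $f_n$ is the supremum of those $s$ for which some polynomial $P$ satisfies $f_n(y)-P(y)=O(|y-x|^s)$ as $y\to x$. Set
$$\tau(q)=\log_2\frac{q+1}{2},\qquad \phi(q)=q\tau'(q)-\tau(q).$$
The function $\phi$ decreases on $(0,\infty)$ and vanishes at $q_*=3.31107\ldots$, where $\tau(q)/q$ is largest. Put
$$\alpha=\frac{\tau(q_*)}{q_*}=0.334648\ldots,\qquad \beta=\frac{\tau(2)}2=0.292481\ldots,$$
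$$A=n\alpha-1,\qquad B=n\beta-\tfrac12,$$
$$d(s)=\min_{q>-1}\{q(s+1)-n\tau(q)\}=n\log_2\frac{2e(s+1)\ln2}{n}-(s+1).$$

**Theorem 1.** *Let $n\ge3$. Almost surely, $\nu^{*n}$ has a continuous density $f_n$, and the following hold.*

(a) *For every $x\in(0,n)$, $\min(A,B)\le H(x)\le B$.*

(b) *If $n\ge12$, then $H(x)=B$ for every $x\in(0,n)$.*

(c) *If $n\le11$, then for every $s\in[A,B)$ and every nonempty open interval $J\subset(0,n)$, the set $\{x\in J:H(x)=s\}$ has Hausdorff dimension $d(s)$ and positive Hausdorff measure in that dimension. The set $\{x\in J:H(x)<B\}$ has dimension $d(B)<1$.*

We begin with some arithmetic. Since $\tau(3)=1$ and $\phi(3)>0$, we have $\alpha>1/3>\beta$. Thus $A,B>0$. Also, $A<B$ exactly when $n\le11$, so (b) follows from (a). Next, $\phi(2)=0.376\ldots$, so $n\phi(2)>1$, or equivalently $n\tau'(2)>B+1$. For $A\le s\le B$, the minimum defining $d(s)$ is therefore attained at the $q\in(2,q_*]$ with $n\tau'(q)=s+1$, and $d(s)=n\phi(q)$. Hence, for $n\le11$, $d$ increases strictly from $d(A)=0$ to $d(B)<2(B+1)-n\tau(2)=1$.

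The dyadic interval of *level* $k\ge0$ and *index* $i$ is $2^{-k}[i,i+1)$. Its $\nu$-mass is $a_k(i)$, and $I_k(t)$ is the level $k$ interval containing $t$. Intervals attached to $\nu$ are understood to lie in $[0,1)$. Let $\mathcal F_k$ be generated by the $U_I$ of levels less than $k$. Let $\nu^I$ be the restriction of $\nu$ to $I$, normalized and rescaled to $[0,1)$. The $\nu^I$ of level $k$ are independent copies of $\nu$, independent of $\mathcal F_k$. For $q>-1$,
$$W_k(q)=2^{k\tau(q)}\sum_i a_k(i)^q$$
is a martingale of mean one.

Constants $C$ do not depend on levels or positions unless this is indicated. In almost sure estimates they may be random. We write $2^{o(j)}$ for a factor which, for each $\varepsilon>0$, is at most $C_\varepsilon2^{\varepsilon j}$.

Our first goal is a lower bound for $H$. With $I'$ ranging over dyadic intervals, define
$$\bar\nu(I)=\max_{I'\supset I}\nu(I')\frac{|I|}{|I'|},\qquad g(I)=\sup_{I'\subset I}|I'|^{-\alpha}\bar\nu(I'),\qquad g_k(t)=g(I_k(t)).$$
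For $I'\subset I$,
$$\bar\nu(I')\le\bar\nu(I)V(I'),\tag{1}$$
where $V(I')\le1$ is $\bar\nu$ computed for $\nu^I$ and the rescaled $I'$. Doob's inequality gives $E\bar\nu(I)^q\le C_qE\nu(I)^q$ for $q>1$. Also,
$$1\le g_0=\sup_I|I|^{-\alpha}\nu(I)\le\sup_kW_k(q_*)^{1/q_*},$$
so $\Pr(g_0>t)\le t^{-q_*}$. By (1), $g(I)$ is at most $|I|^{-\alpha}\bar\nu(I)$ times an independent copy of $g_0$. Taking expectations and using the Borel–Cantelli lemma, we find that for $1<q<q_*$, almost surely,
$$\sum_{|I|=2^{-k}}g(I)^q\le2^{k(q\alpha-\tau(q))+o(k)}.\tag{2}$$

For $0\le w\le n$, let $G_k^w(x)$ be the supremum of $\prod_{l=1}^Ng_k(t_l)$ over all representations $x=\sum_{l=1}^Nc_lt_l$. Here $N\ge0$, $t_l\in[0,1)$, and the $c_l$ are positive integers with sum at most $w$. An empty supremum is zero. Notice that $G_k^w\le g_0^n$ and that $G_k^w$ decreases with $k$. Put
$$\Phi_j^{e,w}(x)=\max_{0\le k\le j}2^{-(j-k)(e\beta+1/2)-ke\alpha}\,G_k^w(x).$$
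We have $\alpha>\beta$, and $\bar\nu(I_j(t))\le2^{-j\alpha}g_k(t)$ for $k\le j$. So, for integers $1\le e'\le e$ and $1\le c\le w$,
$$2^{-je'\alpha}\,\Phi_j^{e-e',w}(x)\le\Phi_j^{e,w}(x),\tag{3}$$
$$\bar\nu(I_j(t))^{e'}\,\Phi_j^{e-e',w-c}(x-ct)\le C\,\Phi_j^{e,w}(x).\tag{4}$$

A *pattern* is a list $(e_l,c_l)_{l\le N}$ with $e_l\in\{1,2\}$, with $c_l$ a positive integer, and with $w=\sum c_l\le n$. Put $e=\sum e_l$. Consider arrays indexed by the level $j$ cubes $Q=I_1\times\dots\times I_N$. The *norm* of such an array is obtained by taking the $\ell^2$ norm over the sides with $e_l=1$, and then the $\ell^1$ norm over the other sides. Let $D_j(x)$ be the norm of the array
$$\mathbf 1\{x\in c_1I_1+\dots+c_NI_N\}\prod_l\bar\nu(I_l)^{e_l}.\tag{5}$$
For $N=0$ this means $D_j=\mathbf 1_{\{0\}}$. For $N\ge1$ the array depends on $x$ only through $\lfloor2^jx\rfloor$.

**Lemma 2.** *For each pattern, almost surely, $D_j(x)\le2^{o(j)}\Phi_j^{e,w}(x)$ uniformly in $x$.*

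*Proof.* Write $\Phi_j=\Phi_j^{e,w}$. We use induction on $N$. The term $k=j$ settles the case $N=0$.

The induction hypothesis bounds the norms of two parts of (5) by $2^{o(j)}\Phi_j(x)$. The first consists of the entries with $I_l=I$, for given $l$ and $I$. Deleting this side leaves a cube counted by the shortened pattern at $x-c_lt$ for some $t\in I$. At most $n+1$ values of $t$ are needed, and (4) applies. The second consists of the entries with $I_l=I_{l'}$, where $l\ne l'$ and $e_l\ge e_{l'}$. Bound $\bar\nu(I_{l'})$ by $g_02^{-j\alpha}$, delete $l'$ from the pattern, replace $c_l$ by $c_l+c_{l'}$, and apply (3).

Fix $M=2^\ell$. By (1), the entry of the level $j+\ell$ array at $Q'$ is at most the entry at its level $j$ ancestor $Q$, multiplied by
$$\mathbf 1\Big\{x\in\sum c_lI_l'\Big\}\prod_lV(I_l')^{e_l}.$$
Let $Y$ be the norm of this majorizing array, restricted to those $Q'$ for which $Q$ has distinct sides. Sorting the $Q'$ by their position in $Q$ shows that the entries lying below any part of (5) have norm at most $M^N$ times the norm of that part. In particular,
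$$D_{j+\ell}(x)\le Y+2^{o(j)}\Phi_j(x).\tag{6}$$

Condition on $\mathcal F_j$. The $V$'s below different level $j$ intervals are independent, and $EV^2\le4\cdot3^{-\ell}=4M^{-1-2\beta}$. Given all but one side of $Q'$, the indicator allows at most $n$ choices for the last side.

Suppose $r\ge1$ of the $e_l$ equal 1, and fix the sides with $e_l=2$. The inner sum of squares is independent of the $V$'s at the fixed sides. Its mean is at most $CM^{r-1}M^{-r(1+2\beta)}$ times the corresponding sum at level $j$. Apply Jensen's inequality to the square root, and then sum over the fixed sides, each of which contributes a factor $4M^{-2\beta}$. This gives
$$EY\le C_0M^{-e\beta-1/2}D_j(x),\tag{7}$$
where $C_0\ge1$ depends only on $n$. If $r=0$, direct counting gives the better factor $M^{-e\beta-1}$.

For $I$ of level $j$, define $Y_I$ as $Y$, but omit the entries for which $I$ is a side of $Q$. Then $Y_I$ does not depend on $\nu^I$, and $0\le Y-Y_I\le b$. Here $b$ is $M^N$ times the largest norm, over $I$, of the part of (5) having $I$ as a side. Thus $b$ is $\mathcal F_j$-measurable, and $b\le2^{o(j)}\Phi_j(x)$.

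Write $Y$ as the pairing of its array with a nonnegative array of dual norm one. Then $Y-Y_I$ is at most the contribution of the omitted entries to this pairing. Each entry is omitted $N$ times, so $\sum_I(Y-Y_I)\le NY$. For $p\ge1$, the Efron–Stein inequality yields
$$\operatorname{Var}Y^p\le\sum_IE(Y^p-Y_I^p)^2\le p^2Nb\,EY^{2p-1}.$$
Dividing by $\|Y\|_{2p}^{2p-1}$ gives $\|Y\|_{2p}\le\|Y\|_p+p^2Nb$. Hence $\|Y\|_p\le EY+p^2Nb$ whenever $p$ is a power of 2. Take $2j\le p<4j$. By Markov's inequality, $Y\le2EY+32j^2Nb$ except with probability $4^{-j}$.

Only $n2^{j+\ell}$ values of $x$ need be considered. By (6), (7) and the Borel–Cantelli lemma, for all large $j$ and all $x$,
$$D_{j+\ell}(x)\le2C_0M^{-e\beta-1/2}D_j(x)+2^{o(j)}\Phi_j(x).$$
Let $\rho_j$ be the least number with $D_j\le\rho_j\Phi_j$. It is finite, since each entry of (5) is at most $G_j^w(x)$. As $M^{-e\beta-1/2}\Phi_j\le\Phi_{j+\ell}$, we have $\rho_{j+\ell}\le2C_0\rho_j+2^{o(j)}$. So $\rho_j\le(2C_0)^{j/\ell}2^{o(j)}$, and $\ell$ is arbitrary. □

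Next we account for cancellation. Fix $j$ and list the intervals of levels at most $j$ in order of level. At the step belonging to $I$, reveal $U_I$ if the level is less than $j$, and reveal $\nu^I$ if it is $j$. Call a random variable *admissible at $I$* if it is a function of what is revealed at that step, has mean zero, and is bounded by 1 in absolute value. Call a nonnegative error *negligible* if its mean is $O(2^{-Kj})$ for every $K$, uniformly in the remaining parameters. Averages of negligible errors, and sums of $2^{O(j)}$ of them, are negligible.

**Lemma 3.** *Let $r\le n$. Let $\xi_I^l$ be admissible at $I$, and let $\gamma$ be a nonrandom function on $r$-tuples of distinct intervals of levels at most $j$, with $|\gamma|\le1$. Then, up to a negligible error,*
$$\Big|\sum\gamma(I_1,\dots,I_r)\prod_l\nu(I_l)\xi_{I_l}^l\Big|\le Cj^r\Big(\sum\gamma(I_1,\dots,I_r)^2\prod_l\nu(I_l)^2\Big)^{1/2}.$$

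*Proof.* The case $r=0$ is trivial. Splitting the sum into $r!$ parts, we may assume that $I_1,\dots,I_r$ occur in this order. The sum is then $X=\sum_I\nu(I)X_I\xi_I^r$, where $X_I$ is a sum of the same kind with $r-1$ factors, and $\nu(I)X_I$ is predictable. Put $\Sigma=\sum_I\nu(I)^2X_I^2$. Hoeffding's exponential supermartingale gives
$$\Pr(|X|>j\sqrt v,\ \Sigma\le v)\le2\exp(-j^2/2).$$
Use this for $v=4^m$, $|m|\le j^2$. Since $|X|$ and $\Sigma$ are always at most $2^{O(j)}$, we get $|X|\le2j\Sigma^{1/2}$ up to a negligible error. Now apply induction to each $X_I$ and use the triangle inequality in $\ell^2$. □

Put $G_k^*(x)=\sup\{G_k^n(y):|y-x|\le5n2^{-k}\}$.

**Lemma 4.** *Almost surely, $\nu^{*n}$ has a density of class $C^r$ for each integer $0\le r<\min(A,B)$. Moreover, almost surely, for all $x$ and all $0<s\le B$, the condition $G_k^*(x)=O(2^{k(A-s)})$ implies $H(x)\ge s$.*

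*Proof.* Let $h$ be the distribution function of $\nu$. Let $\Psi$ be the $n$-fold convolution of $\mathbf 1_{[-1,0)}-\mathbf 1_{[0,1)}$, and $\Psi_j(x)=2^j\Psi(2^jx)$. Then $\Psi_j*\nu^{*n}(x)=2^ju^{*n}(2^jx)$, where
$$u(y)=h(2^{-j}(y+1))-2h(2^{-j}y)+h(2^{-j}(y-1)).$$

The function $h$ is the uniform distribution function plus one term supported on each interval $I$ of level at most $j$. If the level is less than $j$, this term is the tent over $I$ of height $\nu(I)(U_I-1/2)$. If the level is $j$, it is $\nu(I)(h^I(t)-t)$ transferred to $I$, where $h^I$ is the distribution function of $\nu^I$. Here $Eh^I(t)=t$. The second difference of $y_+$ is $(1-|y|)_+$, so a tent contributes to $u$ only near its three corners. It follows that $u$ is a sum of $O(j)$ pieces of the form
$$\sum_{|I|=2^{-k}}2^{k-j}\nu(I)\,\xi_I(y-\iota(I)-z).\tag{8}$$
In each piece, $k\le j$ and $z\in\{-1,0,1\}$ are fixed, $\iota(I)$ is the index of a level $j$ subinterval in a fixed position within $I$, and $\xi_I$ vanishes outside $[0,1)$. The values $\xi_I(t)$ are admissible, except in the four pieces coming from the uniform distribution function. In those, $k=0$ and $\xi_I$ is nonrandom and bounded by 1.

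The convolution of $n$ pieces at a point $y$ is an average, over the fractional parts $t_l$ of the variables of integration, of sums
$$\sum_{\iota_1(I_1)+\dots+\iota_n(I_n)=y'}\ \prod_l2^{k_l-j}\nu(I_l)\,\xi_{I_l}^l(t_l),\qquad|y'-y|\le2n.\tag{9}$$
Observe that $2^{k-j}\nu(I)\le\bar\nu(I')$ for *every* level $j$ subinterval $I'$ of a level $k$ interval $I$.

Take the nonrandom factors out of (9). Split the remaining sum according to which of the $I_l$ coincide. Fix the intervals that occur more than once, bound their $\xi$'s by 1, and apply Lemma 3 to the sum over the intervals that occur once. Then sum over the fixed intervals.

If $I$ occurs $c\ge2$ times, the sum of its indices $\iota_l(I)$ is $c\,\iota'(I)+z'$. Here $\iota'(I)$ indexes a level $j$ interval $I'\subset I$, and $0\le z'<c$ does not depend on $I$. The factor belonging to $I$ is at most $\bar\nu(I')^2(g_02^{-j\alpha})^{c-2}$. So, apart from the powers of $g_02^{-j\alpha}$, our bound is dominated by a value of $D_j$. The pattern has an entry $(1,1)$ for each interval occurring once, and an entry $(2,c)$ for each interval occurring $c\ge2$ times. Apply Lemma 2, absorb the powers of $g_02^{-j\alpha}$ by (3), and restore the nonrandom factors by (4). Up to a negligible error, (9) is at most $2^{o(j)}\Phi_j^{n,n}(2^{-j}y'')$ for some $y''$ within $3n$ of $y$.

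The function $u^{*n}$ is Lipschitz with a constant depending only on $n$. It therefore suffices to use this bound on a grid of mesh $2^{-nj}$ in its support. The errors on the grid have a negligible sum. Thus, almost surely, for all $j$ and $y$,
$$|\Psi_j*\nu^{*n}(y)|\le2^{o(j)}\Big(2^{-jB}+\max_{k\le j}\ \sup_{|y'-y|\le4n2^{-j}}2^{-(j-k)B-kA}G_k^n(y')\Big).\tag{10}$$

Take a Littlewood–Paley decomposition of $\nu^{*n}$ into a smooth function and terms $F_j=\varphi_j*\nu^{*n}$. Here $\varphi_j(x)=2^j\varphi(2^jx)$, and $\hat\varphi$ is smooth and supported in $1/2\le|\xi|\le2$. Since $\hat\Psi$ has no zero there, each derivative of $\varphi$ is the convolution of $\Psi$ with a Schwartz function. As $G_k^n\le g_0^n$, (10) gives $\|F_j^{(r)}\|_\infty\le2^{j(r-\min(A,B))+o(j)}$. This proves the first assertion.

Now let $x$ and $s$ satisfy the stated condition, and allow constants to depend on them. We may assume that $s$ is not an integer. Put $\eta=\min(A,s)$, and suppose $|y-x|\le2^{-m}$ with $m\le j$. In (10), use $G_k^n(y')\le G^*_{\min(k,m)}(x)$. The resulting bound is $2^{-(j-m)\eta-ms+o(j)}$. For $m=0$ it holds for every $y$. Convolving with the Schwartz functions, we obtain
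$$|F_j^{(r)}(y)|\le2^{j(r-s)+o(j)}(1+2^j|y-x|)^{s-\eta}.$$
The Taylor polynomials of degree $\lfloor s\rfloor$ of the $F_j$ at $x$ therefore have a convergent sum $P$. Let $2^{-m-1}<|y-x|\le2^{-m}$. For $j\le m$, use Taylor's remainder formula. For $j>m$, estimate $F_j(y)$ and its Taylor polynomial separately. The geometric series that result give $|\sum_jF_j(y)-P(y)|\le2^{-ms+o(m)}$. □

Our second goal is an upper bound for $H$. For an integer $y$, set
$$S_k(y)=\Big(\sum_{i_1+\dots+i_n=y}\ \prod_la_k(i_l)^2\Big)^{1/2}.$$
To treat all points at once, we need the probability of an accidental cancellation to be much smaller than $2^{-k}$. We achieve this by choosing urns whose indices have no unwanted additive relations.

**Lemma 5.** *Almost surely, the following holds for all $x$ and all $0<s<n$. If, for infinitely many $k$, there is an integer $y$ with $|y-2^kx|<n$ and $S_k(y)\ge2^{-k(s+1)}$, then $H(x)\le s$.*

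*Proof.* Choose a smooth function $\psi$, supported in some interval $(-K,K)$ with $K$ an integer, such that $\psi^{(n)}=1$ on $[0,n^2+n]$. By adding bumps elsewhere, arrange that $\psi$ is orthogonal to the polynomials of degree at most $n$. Put
$$T_j(y)=\int\psi(2^jt-y)\,d\nu^{*n}(t).$$
Fix $\varepsilon>0$ and an integer $R>2n2^n/\varepsilon$. Let $K'=K+n^2+n$ and $z_r=K'(n+1)^r$ for $1\le r\le R$. Choose $M=2^\ell>nz_R+K'$. Constants below may depend on these choices.

Fix $k$ and $y$ with $0\le y\le n(2^k-1)$, and let $j=k+\ell$. Let $I(i,r,l)$ be the level $j$ interval of index $Mi+z_r+l$, where $0\le i<2^k$, $1\le r\le R$ and $1\le l\le n$. Divide the variables $U_{I(i,r,l)}$ into $n$ groups according to $l$, and condition on all other $U$'s.

The measure $\nu$ is affine in the remaining variables. Its derivative with respect to $U_I$ is $\nu(I)$ times the difference of the conditional laws on the two halves of $I$. This is the distributional derivative of a nonnegative function on $I$. The integral of that function is $2^{-j}b(I)$, where $b(I)/\nu(I)$ is the distance between the two conditional means, in units of $|I|$. In particular, $b(I)$ is at least one quarter of the mass of the last quarter of $I$.

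Now $T_j(My+nz_r)$ is a polynomial of degree at most $n$ in the remaining variables. Consider a monomial with one variable $U_{I(i_l,r_l,l)}$ from each group. Its coefficient is $(-1)^nn!\prod_lb(I(i_l,r_l,l))$ times an average of values of $\psi^{(n)}$ on
$$M\Big(\sum i_l-y\Big)+\Big(\sum z_{r_l}-nz_r\Big)+[0,n^2+n].$$
This average is 1 if $\sum i_l=y$ and every $r_l=r$. In all other cases it is 0, by the choice of $M$ and the uniqueness of expansions in base $n+1$.

Take independent copies $U'_I$, and form the $2^n$ configurations in which each group is either kept or replaced by its copy. The alternating sum of $T_j(My+nz_r)$ over these configurations is $\pm n!P_r$, where
$$P_r=\sum_{i_1+\dots+i_n=y}\ \prod_lb(I(i_l,r,l))\big(U_{I(i_l,r,l)}-U'_{I(i_l,r,l)}\big).$$
The polynomials $P_1,\dots,P_R$ have no variable in common. By $n$ applications of the Cauchy–Schwarz inequality, an event of probability $p$ holds in all $2^n$ configurations with probability at least $p^{2^n}$. Therefore
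$$\Pr\Big(\max_r|T_j(My+nz_r)|\le t\Big)^{2^n}\le\prod_r\Pr(|P_r|\le2^nt).\tag{11}$$
We use the theorem of Carbery and Wright (2001): a nonzero polynomial $P$ of degree at most $n$, in any number of independent uniform variables, satisfies $\Pr(|P|\le\delta\|P\|_2)\le C_n\delta^{1/n}$.

For the level $k$ interval $I$ of index $i$, let $\zeta_i$ be the least $\nu^I$-mass of an interval of level $\ell+2$. Define $\sigma_k(y)$ as $S_k(y)$, with $a_k(i)\zeta_i$ in place of $a_k(i)$. We always have $b(I(i,r,l))\ge a_k(i)\zeta_i/4$. Hence $\sigma_k(y)\le C\min_r\|P_r\|_2$, and this minimum depends only on the variables on which we conditioned. So (11) gives, unconditionally,
$$\Pr\Big(\max_r|T_j(My+nz_r)|\le\delta\,\sigma_k(y)\Big)\le C\delta^{R/(n2^n)}.\tag{12}$$

It remains to compare $\sigma$ with $S$. The ratio $\sigma_k(y)^2/S_k(y)^2$ is a convex combination of products $\prod_l\zeta_{i_l}^2$, with $\mathcal F_k$-measurable weights. By the inequalities of Jensen and Hölder, its conditional moment of order $-1/(4n)$ is at most $E\zeta_0^{-1/2}\le4^{\ell+2}$. Thus
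$$\Pr\big(\sigma_k(y)\le\delta S_k(y)\mid\mathcal F_k\big)\le C\delta^{1/(2n)}.\tag{13}$$
Let $k_p=k+p(\ell+2)$. For $0\le p<R$, let $y_p$ be the first maximizer of $S_{k_p}$ subject to $2^{-k_p}y_p\in2^{-k}[y,y+n)$. Subdividing the cubes counted in $S_k(y)$ and using Cauchy–Schwarz, we have $S_{k_p}(y_p)\ge C^{-1}S_k(y)$. The integer $y_p$ is $\mathcal F_{k_p}$-measurable, and the event $\{\sigma_{k_p}(y_p)\le\delta S_{k_p}(y_p)\}$ lies in $\mathcal F_{k_{p+1}}$. By (13), all $R$ of these events occur with probability at most $C\delta^{R/(2n)}$.

Take $\delta=2^{-\varepsilon k}$. This probability and the one in (12) are $O(4^{-k})$, and there are $O(2^k)$ positions at the levels $k_p$. So, almost surely, for all large $k$ and all $y$, there are $j$ and $y'$ with
$$k\le j\le k_R,\qquad2^{-j}y'\in2^{-k}[y,y+n],\qquad|T_j(y')|\ge C^{-1}2^{-2\varepsilon k}S_k(y).$$
Suppose $s<s'<\min(H(x),n)$. The vanishing moments of $\psi$ give $|T_j(y')|=O(2^{-k(s'+1)})$ whenever $|y-2^kx|<n$. For rational $\varepsilon<(s'-s)/2$, this contradicts the hypothesis. □

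We must now find places where $S_k$ is large. Let $\nu_1,\dots,\nu_n$ be independent copies of $\nu$, and let $2\le q<q_*$. For $I$ of level $k$, put $\pi_l(I)=2^{k\tau(q)}\nu_l(I)^q$, which has mean $2^{-k}$. Let $X_k(y)$ be the sum of $\prod_l\pi_l(I_l)$ over the $n$-tuples of level $k$ intervals whose indices add to $y$.

**Lemma 6.** *If $0\le t\le1$ and $t<n\phi(q)$, then for all sufficiently small $\delta>0$,*
$$EX_k(y)^{1+\delta}\le C2^{-kt\delta}EX_k(y).$$

*Proof.* Write the left side as $\sum E\big[X_k(y)^\delta\prod_l\pi_l(I_l)\big]$, and fix one tuple $(I_l)$. Let $I_{l,m}$ be the level $m$ ancestor of $I_l$. Sort the tuples $(I'_l)$ in $X_k(y)$ by the levels $m_l$ of the last common ancestors of $I_l$ and $I'_l$. Any one index is determined by the others, so a class has at most
$$\frac{\prod_l2^{k-m_l}}{\max_l2^{k-m_l}}\le\prod_l2^{(k-m_l)(1-t/n)}$$
members. Condition on the $U$'s at the proper ancestors of the $I_l$. These determine the $\pi_l(I_l)$, and the conditional mean of $\pi_l(I'_l)$ is at most $C2^{m_l-k}\pi_l(I_{l,m_l})$. For $\delta\le1$, Jensen's inequality and subadditivity bound the conditional mean of $X_k(y)^\delta$ by
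$$C2^{-kt\delta}\prod_l\sum_{m=0}^k\big(2^{mt/n}\pi_l(I_{l,m})\big)^\delta.$$
Finally,
$$E\big[\pi_l(I_l)\big(2^{mt/n}\pi_l(I_{l,m})\big)^\delta\big]=2^{-k}\,2^{m[\delta t/n+(1+\delta)\tau(q)-\tau(q+q\delta)]}.$$
The bracket in the exponent is $\delta(t/n-\phi(q))+O(\delta^2)$, which is negative for small $\delta$. So each tuple contributes at most $C2^{-kt\delta}2^{-nk}$, as required. □

*Proof of Theorem 1.* Since $G_k^*\le g_0^n$, Lemma 4 gives a continuous density with $H\ge\min(A,B)$.

For the remaining assertions we use independent trials. Fix a compact interval $J\subset(0,n)$ with rational endpoints, and let $2^{-m}[Y,Y+1)$ meet $J$. For large $m$, at least $C^{-1}2^{m(n-1)}$ tuples of level $m$ intervals have index sum $Y-1$. Only $O(2^{m(n-2)})$ of them repeat an interval, and only $O(2^{m(n-2)})$ contain a given interval. We can therefore select $C^{-1}2^m$ tuples in which no interval is used twice. Each supplies $n$ independent copies $\nu^I$ of $\nu$, and different tuples are independent. We call them the *trials* belonging to $2^{-m}[Y,Y+1)$.

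We first complete (a). Apply Lemma 6 with $q=2$ and $t=1$. For large $k$ and $2^k\le y<2^{k+1}$, we have $EX_k(y)\ge C^{-1}2^{-k}$. The Paley–Zygmund inequality with exponent $1+\delta$ then gives
$$\Pr\big(X_k(y)\ge C^{-1}2^{-k}\big)\ge C^{-1}.\tag{14}$$
Now let $2^{-k}y\in J$, $m=\lfloor\sqrt k\rfloor$ and $Y=\lfloor2^{m-k}y\rfloor$. Apply (14) to each trial, at level $k-m$ and index sum $y-2^{k-m}(Y-1)$. Except with probability $\exp(-2^m/C)$, some trial succeeds, and then
$$S_k(y)\ge C^{-1}\big(\min_ia_m(i)\big)^n\,2^{-(k-m)(B+1)}.$$
These probabilities are summable over $k$ and $y$. Since $E\sum_ia_m(i)^{-1/2}=4^m$, we also have $\min_ia_m(i)\ge2^{-6m}$ for large $m$. Thus, almost surely, $S_k(y)\ge2^{-k(B+1)-O(\sqrt k)}$ for all large $k$ and all $y$ with $2^{-k}y\in J$. Lemma 5 gives $H\le B$ in the interior of $J$. This proves (a) and (b).

Let $n\le11$ from now on. Suppose $A<s\le B$ and $H(x)<s$. By Lemma 4, $G_k^*(x)>2^{k(A-s)}$ for infinitely many $k$. For such $k$, $x$ is within $5n2^{-k}$ of a set $c_1I_1+\dots+c_NI_N$ for which $\prod_lg(I_l)>2^{k(A-s)}$. By (2), for each rational $q\in(1,q_*)$ the number of these sets is at most
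$$C2^{kq(s-A)}\Big(1+\sum_{|I|=2^{-k}}g(I)^q\Big)^n\le2^{k(q(s+1)-n\tau(q))+o(k)}.$$
Optimizing over $q$, we obtain, almost surely,
$$\dim\{H<s\}\le d(s)\qquad\text{for all }s\in(A,B].\tag{15}$$

For the opposite inequality, fix rational numbers $q\in(2,q_*)$, $\theta>\tau'(q)$ and $0<t<\min(1,n\phi(q))$. For small $\delta$, the von Bahr–Esseen inequality gives
$$E|W_{k+1}(q)-W_k(q)|^{1+\delta}\le C2^{k[(1+\delta)\tau(q)-\tau(q+q\delta)]}.$$
Since $\phi(q)>0$, $W_k(q)$ converges in $L^{1+\delta}$. Let $W_l^I$ be this limit for $\nu_l^I$. Then $\mu_l(I)=\pi_l(I)W_l^I$ defines a random measure whose mean is Lebesgue measure. For small $\varepsilon>0$,
$$E\mu_l\{x:\nu_l(I_k(x))<2^{-k\theta}\}\le2^{k(\tau(q)-\tau(q-\varepsilon)-\varepsilon\theta)}$$
is summable in $k$. Therefore $\lambda=\mu_1*\dots*\mu_n$ is carried by sums $x_1+\dots+x_n$ such that
$$\nu_l(I_k(x_l))\ge2^{-k\theta}\quad\text{for all }l\text{ and all large }k.\tag{16}$$

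Choose $t'$ with $t<t'<\min(1,n\phi(q))$. Lemma 6, together with Minkowski's inequality conditioned on the $\pi_l(I)$ of level $k$, gives
$$E\sum_{|I|=2^{-k}}\lambda(I)^{1+\delta}\le C\sum_yEX_k(y)^{1+\delta}\le C2^{-kt'\delta}.$$
The expected $\lambda$-mass of $\{x:\lambda(I_k(x))>2^{-kt}\}$ is thus summable in $k$. Also $E\lambda((1,2))>0$. So there is a nonrandom $C_1$ such that, with positive probability, the set
$$\{x\in(1,2):\lambda(I_k(x))\le C_12^{-kt}\text{ for all }k\}$$
has $\lambda$-mass greater than $1/C_1$. Call this event a success. When it occurs, restrict $\lambda$ to a compact subset of this set, of mass greater than $1/C_1$, consisting of sums satisfying (16). Then normalize.

Almost surely, for all large $m$, every level $m$ interval $I\subset J$ has a successful trial. The map $x\mapsto2^{-m}(Y-1+x)$ then provides a probability measure $\lambda_I$, with compact support in the interior of $I$, such that
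$$\lambda_I(I')\le C_1^2\,(|I'|/|I|)^t\quad\text{for all dyadic }I'\subset I.\tag{17}$$
By (16), each $x$ in this support has $S_k(y)\ge C_x^{-1}2^{-kn\theta}$ for all large $k$, for some $y$ with $|y-2^kx|<n$. We may assume all this for every rational choice of $q,\theta,t$ and $J$. The rest of the proof is deterministic.

Fix any $s\in[A,B)$, write $d=d(s)$, and take $s_r\downarrow s$ with $s<s_r<B$. Let $O_r$ be the open set of those $x$ for which there exist $k\ge r$ and $y$ with
$$|y-2^kx|<n,\qquad S_k(y)\ge2^{-k(s_r+1)}.$$
By Lemma 5, $H\le s$ on $\bigcap_rO_r$. For each $r$, choose the rational parameters so that
$$s+1<n\tau'(q)<n\theta<s_r+1,\qquad d<t<n\phi(q).$$
The corresponding measures $\lambda_I$ are supported in $O_r$, and they satisfy (17) with $d$ in place of $t$.

Let $\lambda_0$ be uniform on a dyadic interval in $J$. Choose $K$ so that $\lambda_0(I')\le K|I'|^d$ for all dyadic $I'$. Suppose $\lambda_{r-1}$ satisfies the same inequality and has a dyadic step function as its density, with maximum $L$. For a large $m$, replace its restriction to each level $m$ interval $I$ by $\lambda_{r-1}(I)\lambda_I$. Masses at levels up to $m$ are unchanged. A finer interval $I'$ receives at most
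$$LC_1^2\,2^{-m(1-d)}|I'|^d,$$
which is at most $K|I'|^d$ for large $m$, because $d<1$. Next, average this measure over the intervals of a level so fine that its closed support stays inside $O_r$. Averaging preserves the inequality. Call the result $\lambda_r$.

The supports of the $\lambda_r$ decrease. Any weak limit point is therefore a probability measure on $J\cap\bigcap_rO_r$ which gives every interval $I$ mass at most $C|I|^d$. So $J\cap\{H\le s\}$ has positive $d$-dimensional Hausdorff measure. The set $\{H<s\}$ is empty if $s=A$. Otherwise, by (15), it is a countable union of sets of dimension less than $d$. Hence $J\cap\{H=s\}$ has positive $d$-dimensional measure. Its dimension is at most $d$, by (15) and the continuity of $d(\cdot)$. Letting $s$ increase to $B$ and using (15) once more gives the last assertion of (c). □

## 3. APPLICATION

We return to the urns and add the draws in consecutive blocks of length $n$.

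**Theorem 7.** *Let $n\ge3$ and $r=\lfloor(n\log_2(3/2)-1)/2\rfloor$. Almost surely, the limit*
$$\lim_{N\to\infty}\frac1N\,\#\{0\le i<N:Z_{in+1}+\dots+Z_{in+n}\le x\}$$
*exists for every $x$ and is a distribution function with a density $f_n$ of class $C^r$. The function $f_n^{(r)}$ has a finite derivative at no point of $(0,n)$. In particular, for $n=3,4,5$, the density is continuous and nowhere differentiable in $(0,n)$.*

*Proof.* By the theorem of Mauldin and Williams, the block sums are independent with law $\nu^{*n}$, given $\nu$. The Glivenko–Cantelli theorem identifies the limit.

Now $r=\lfloor B\rfloor$, and $r<B$ because $B$ is irrational. If $n\ge12$, then $B<A$. If $n\le11$, then $r=\lfloor n/3\rfloor-1$, which is less than $A$ because $\alpha>1/3$. In both cases Lemma 4 shows that $f_n$ is of class $C^r$. If $f_n^{(r)}$ were differentiable at some $x\in(0,n)$, Taylor's theorem would give $H(x)\ge r+1>B$, contrary to Theorem 1. □

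Here are some values, rounded to three places.

| $n$ | least exponent $A$ | typical exponent $B$ | $\dim\{H<B\}$ |
|---|---|---|---|
| 3 | 0.004 | 0.377 | 0.995 |
| 4 | 0.339 | 0.670 | 0.945 |
| 5 | 0.673 | 0.962 | 0.861 |
| 6 | 1.008 | 1.255 | 0.757 |
| 9 | 2.012 | 2.132 | 0.389 |
| 11 | 2.681 | 2.717 | 0.119 |

For $3\le n\le11$, the spectrum $s\mapsto\dim\{x\in(0,n):H(x)=s\}$ rises continuously from 0 toward $d(B)$, and then jumps to 1 at $s=B$. It is therefore not concave, and no multifractal formalism that expresses the spectrum as a Legendre transform can hold for these densities.
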